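# The Exponent 1/2 Is Optimal for Minimum Variance Problems over Integer Bases Given by an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** In a minimum variance problem, a fixed amount of resource is divided among $n$ activities so that their profits have the least possible variance. Katoh (1990) obtained an $\epsilon$-approximate solution from $O(n/\sqrt\epsilon)$ parametric subproblems. His scheme is fully polynomial for linear profits over polyhedra or bases of submodular systems, and for power profits with exponents in $[1/2,1)$ over bases of polymatroids. We determine in which of these cases the exponent of $1/\epsilon$ can be reduced.

For integer bases given by an oracle, it cannot. For every $\delta>0$, every algorithm needs $\epsilon^{-1/2+\delta}$ calls to an oracle that evaluates and minimizes the rank function, on instances whose size is polylogarithmic in $1/\epsilon$. This holds for linear profits and for power profits, allows randomization, and uses no complexity hypothesis. For real variables, in contrast, $O(\log(n/\epsilon))$ subproblems suffice in all of Katoh's cases. Finally we consider nonnegative integer allocations constrained only by their total. A smaller exponent there would give an exponential saving for MAX-$k$-SAT that is independent of $k$.

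## 1 Introduction

Let $E$ be a set of $n$ activities, $S\subseteq\mathbb R^E$ a set of feasible allocations, and $h_e$ the profit function of activity $e$. The minimum variance problem is

$$P:\quad\text{minimize }\ \mathrm{var}(x)=\sum_{e\in E}\Big[h_e(x(e))-\frac1n\sum_{g\in E}h_g(x(g))\Big]^2\quad\text{subject to }x\in S.\tag{1}$$

Katoh [11] approached it through the separable problems

$$P(\lambda):\quad\text{minimize }\ \sum_{e\in E}\big(h_e(x(e))^2-\lambda h_e(x(e))\big)\quad\text{subject to }x\in S.\tag{2}$$

He solves $P(\lambda)$ on a grid of $O(n/\sqrt\epsilon)$ values of $\lambda$ and keeps the best solution, which has relative error at most $\epsilon$. This is a fully polynomial time approximation scheme in three cases.

(a) The profits are linear and increasing, and $S$ is a polyhedron on which the total allocation is constant.

(b) The profits are linear and increasing, and $S$ consists of the real or the integer bases of a submodular system.

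(c) The profits are $h_e(z)=\alpha_ez^{\beta_e}$ with $\alpha_e>0$ and $1/2\le\beta_e<1$, and $S$ consists of the real or the integer bases of a polymatroid.

As in [11], a linear profit may have a constant term.

The grid ignores most of the structure in these cases. In case (b), for example, $\mathrm{var}$ is a convex quadratic function that differs from a separable one by a term of rank one. Separable convex functions can be minimized exactly over integer bases in polynomial time. One might therefore expect a much better dependence on $\epsilon$.

Our main result is that, for integer bases given by an oracle, no algorithm has a smaller exponent than the grid. In both (b) and (c), $\epsilon^{-1/2+\delta}$ calls are necessary for every $\delta>0$, even when $n$ and the lengths of all numbers are polylogarithmic in $1/\epsilon$. The profits are given explicitly, computation is free, and the algorithm need not use $P(\lambda)$ at all. The same instances show that an exact solution requires $2^{n^{\Omega(1)}}$ calls.

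The main difficulty is precision. Relative error $\epsilon$ can distinguish only about $\epsilon^{-1/2}$ values of the mean profit, up to a power of $n$. A tight bound must make nearly that many values equally good, using few activities with linear profits. Each of these values must also depend on a different constraint of the submodular system.

The remaining cases behave quite differently. Katoh observed that an optimal parameter satisfies a fixed point equation, but that the equation is not sufficient in general, which prevents a binary search. We show that it is sufficient for real variables in (a), (b) and (c), and that $\lceil\log_2(n\sqrt{8/\epsilon})\rceil$ subproblems can replace the grid. For linear profits this is a direct consequence of convexity. Case (c) needs a monotonicity lemma.

We also treat the integer problem with a single constraint on the total, where there is no oracle. We show that exponent $1/2-\delta$ for this problem would solve MAX-$k$-SAT on $m$ variables in time $O(2^{(1-\delta)m})$ for every $k$. This is only an implication. The Exponential Time Hypothesis has recently been reported false (see [13]), and MAX-3-SAT has an $O(2^{0.99m})$ algorithm [2]. We know of no saving for MAX-$k$-SAT that is independent of $k$.

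We now relate these results to earlier work. The scheme of [11] grew out of [9] and [10], and [7] gives the background on resource allocation. We are not aware of a later improvement of its exponent in cases (b) and (c) with integer variables, or of a matching lower bound. Similar grids are used for indefinite quadratic programming by Vavasis [17] and Del Pia [3]. Carstensen [1] constructed parametric problems with exponentially many breakpoints, but a count of breakpoints does not bound the cost of approximation. We borrow two standard devices. Hiding a single base in a matroid goes back to Jensen and Korte [8], and Doron-Arad, Kulik and Shachnai [4] used paving matroids to exclude fully polynomial schemes for budgeted matroid problems. Encoding an assignment by residues modulo primes goes back to Stockmeyer and Meyer [16], and was used by Lagarias [12] for simultaneous Diophantine approximation.

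Section 2 fixes the oracle model. Section 3 reduces our task to constructing a degenerate linear instance. Section 4 produces many tied minima, and Section 5 proves the lower bound. Section 6 treats real variables, and Section 7 treats the single constraint.

## 2 Assumptions and Basic Concepts

Write $x(X)=\sum_{e\in X}x(e)$, and let $\mathrm{OPT}$ be the optimal value of $P$. A solution $x\in S$ is *$\epsilon$-approximate* if $\mathrm{var}(x)\le(1+\epsilon)\mathrm{OPT}$. Throughout, $0<\epsilon\le1$. Define

$$V(x,\mu)=\sum_{e\in E}\big(h_e(x(e))-\mu\big)^2,\qquad F(\mu)=\min_{x\in S}V(x,\mu).\tag{3}$$

Computing a minimizer in (3) is the problem $P(2\mu)$. If $\bar h(x)$ denotes the mean profit of $x$, then

$$V(x,\mu)=\mathrm{var}(x)+n(\mu-\bar h(x))^2,\qquad\text{and hence}\qquad\mathrm{OPT}=\min_\mu F(\mu).\tag{4}$$

A *submodular system* $(\mathcal D,f)$ consists of a family $\mathcal D\subseteq2^E$, closed under union and intersection and containing $\emptyset$ and $E$, and a submodular function $f$ on $\mathcal D$ with $f(\emptyset)=0$. Its base polyhedron is

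$$B=\{x\in\mathbb R^E\mid x(X)\le f(X)\text{ for }X\in\mathcal D,\ x(E)=f(E)\}.$$

For integer-valued $f$, put $IB=B\cap\mathbb Z^E$. The nonnegative vectors in $B$ and $IB$ form the sets $B_0$ and $IB_0$. Following [11], case (b) has $S=B$ or $IB$, and case (c) has $S=B_0$ or $IB_0$. A nonempty $B_0$ is itself a base polyhedron [5].

For the lower bound, the algorithm knows $E$, $\mathcal D$, the profits and a bound on $|f|$. It has the following access to $f$.

**(O)** A call specifies any function $w:\mathcal D\to\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$. The oracle returns the first minimizer $X$ of $f+w$ in a fixed order on $\mathcal D$, together with $f(X)$.

One call can evaluate $f$, or minimize $f$ plus a modular function over a sublattice. Thus (O) includes the minimization routine assumed in [11]. By Theorems 6.2 and 6.3 of [11], which use the algorithms for separable convex functions described in [5] and [6], $\mathrm{poly}\cdot\epsilon^{-1/2}$ calls suffice in cases (b) and (c). Here and below, "poly" is a polynomial in $n$ and the lengths of the numbers.

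We use three known facts.

**Lemma 2.1** ([11], Lemmas 4.3 and 4.5 with assumption (A2)) *In cases (a), (b) and (c), let $v$ be the minimum over $S$ of the largest profit. Let $d^\circ$ be the minimum over $S$ of the difference between the largest and smallest profits. Then $\mathrm{OPT}\ge(d^\circ)^2/2$, and every optimal solution $x^*$ satisfies $|\bar h(x^*)-v|\le\sqrt n\,d^\circ$.* □

**Lemma 2.2** (sparse paving matroids; see [15]) *Let $1\le s<|I|$. Let $\mathcal H$ be a family of $s$-subsets of $I$, any two of which have a symmetric difference of size at least 4. The $s$-subsets outside $\mathcal H$ are the bases of a matroid. Its rank function is $s-1$ on $\mathcal H$ and $\min\{|X|,s\}$ on every other set $X$.* □

**Lemma 2.3** (simultaneous exchange; see [14]) *Let $x,x'$ belong to a base polyhedron, with $x'(e)>x(e)$. There is a $g$ with $x'(g)<x(g)$ such that $x+\eta(\chi_e-\chi_g)$ and $x'-\eta(\chi_e-\chi_g)$ belong to it for all small $\eta>0$. Here $\chi_e$ is the unit vector of $e$.* □

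## 3 Relationship between $P$ and a Degenerate Problem

It is convenient to allow one activity whose profit is identically zero. A *degenerate instance of size $U$*, where $U\ge n$, has the following properties.

- $S\subseteq\{x\in\mathbb Z^E\mid x(E)=0\}$, and $h_e(z)=a_ez+b_e$ for every $e$.
- One activity $o$ has $a_o=b_o=0$.
- Every other activity has $1/n\le a_e\le U$ and $|b_e|\le U$.
- $\mathrm{OPT}\le U^2$.

The next lemma converts such an instance into one of case (b) or (c).

**Lemma 3.1** *Fix $\beta\in[1/2,1]$. Given a degenerate instance of size $U$ and $0<\gamma\le1$, put $\epsilon=\gamma/(20U^2)$. There are a positive integer vector $N$ and positive rationals $\alpha_e$ with the following property. Every $\epsilon$-approximate solution $x+N$ of the instance*

$$S'=\{x+N\mid x\in S,\ x+N\ge0\},\qquad\tilde h_e(z)=\alpha_ez^\beta$$

*satisfies $\mathrm{var}(x)<\mathrm{OPT}+\gamma$ in the degenerate instance. For $\beta=1$, the condition $x+N\ge0$ may be omitted.*

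*The numbers $N(e)$ and $\alpha_e$ have $O(\log(U/\gamma))$ bits and do not depend on $S$. They are computable in polynomial time if $\beta$ and the data are rational.*

**Proof.** Let $\rho(x)=\sqrt{\mathrm{var}(x)}$. This is a seminorm of the profit vector, bounded by the Euclidean norm. Any two profits differ by at most $2\rho(x)$. Since $h_o=0$, we have $|x(e)|\le n(2\rho(x)+U)$ for $e\ne o$. By $x(E)=0$,

$$\|x\|_\infty\le n^2(2\rho(x)+U).\tag{5}$$

In particular, an optimal solution $x^*$ exists. Put

$$\rho^*=\rho(x^*)\le U,\qquad\eta=\frac{\gamma}{20U},\qquad\sigma=\frac{\eta}{7n^2U},\qquad Y=\Big\lceil\frac{10U}\sigma\Big\rceil.$$

First replace the slope $a_o$ by $\sigma$, and let $\rho_1$ be the resulting square root of the variance. By (5), $|\rho_1-\rho|\le\eta(2\rho+U)/(7U)$. Therefore

$$\rho_1(x)\ge\min\{\rho(x),3U\}-\eta\quad(x\in S),\qquad\rho_1(x^*)\le\rho^*+\eta.\tag{6}$$

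Also $\|x^*\|_\infty\le Y$, and all slopes now lie in $[\sigma,U]$.

Next let $T$ be a sufficiently large constant multiple of $nU^2Y^2/\eta$, and put $N(e)=\lceil\beta T/a_e\rceil\ge2Y$. Then $\beta(T+b_e)/N(e)=a_e+O(U^2/T)$. For $|z|\le Y$, Taylor's formula gives

$$(T+b_e)\big(1+z/N(e)\big)^\beta=T+b_e+a_ez+O(U^2Y^2/T).$$

Choose a rational $\alpha_e$ within relative error $\eta/(8nT)$ of $(T+b_e)N(e)^{-\beta}$. This can be done with the stated number of bits, and it gives

$$\big|\tilde h_e(N(e)+z)-(T+a_ez+b_e)\big|\le\eta/n\qquad(|z|\le Y).\tag{7}$$

Let $\tilde\rho(x)$ be the square root of the variance of $x+N$ in the new instance. If $\|x\|_\infty\le Y$, then $|\tilde\rho(x)-\rho_1(x)|\le\eta$ by (7). If some $x(e)>Y$, then some $x(g)<0$. Monotonicity and (7) show that the new profit of $e$ is at least $T+8U$, and that of $g$ is at most $T+2U$. Hence $\tilde\rho(x)\ge3U$. The case $x(e)<-Y$ is symmetric. Combining these facts with (6), we obtain

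$$\tilde\rho(x)\ge\min\{\rho(x),3U\}-2\eta\quad(x+N\in S'),\qquad\tilde\rho(x^*)\le\rho^*+2\eta.$$

Since $\epsilon=\eta/U$, an $\epsilon$-approximate solution has $\tilde\rho(x)\le(1+\epsilon/2)(\rho^*+2\eta)\le\rho^*+3\eta$. Thus $\rho(x)\le\rho^*+5\eta$, and

$$\mathrm{var}(x)\le\mathrm{OPT}+15\eta U<\mathrm{OPT}+\gamma.\qquad\square$$

In our degenerate instances, $o$ belongs to a group of activities whose only constraint is that their allocations sum to zero. We call the other members of this group *free*. Their allocations can be chosen independently, because $o$ absorbs the total at no cost. Hence $o$ contributes $\mu^2$ to $F(\mu)$, and a free activity with slope $a$ and offset $b$ contributes

$$\mathrm{dist}(\mu,\,b+a\mathbb Z)^2.\tag{8}$$

This function is $a$-periodic and $a$-Lipschitz, and it is at most $a^2/4$.

## 4 Construction of Many Tied Minima

The following identity splits each minimum of a periodic parabola into several minima of exactly equal height.

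**Lemma 4.1** *Let $k'<k$ be odd positive integers. Put $u=(k-k')/2$, $A=\{-u,\dots,u\}$, and $b_r=r+(k'-1)/2$ for $1\le r\le2u$. There is a constant $C$ such that, for all $\mu$,*

$$k'\,\mathrm{dist}(\mu,k\mathbb Z)^2+\sum_{r=1}^{2u}\mathrm{dist}(\mu,b_r+k\mathbb Z)^2=C+k\,\mathrm{dist}(\mu,A+k\mathbb Z)^2.\tag{9}$$

**Proof.** Both sides are continuous and $k$-periodic, so consider $|\mu|\le k/2$. The points $\kappa_r=b_r-k/2=r-u-1/2$ are the midpoints of consecutive elements of $A$, and their sum is zero. They divide $[-k/2,k/2]$ into intervals, which we number $i=0,\dots,2u$.

On interval $i$, the nearest point of $k\mathbb Z$ is 0. The nearest point of $b_r+k\mathbb Z$ is $\kappa_r+k/2$ for $r\le i$, and $\kappa_r-k/2$ for $r>i$. These points sum to $k(i-u)$. Hence the left side of (9) is $k(\mu-(i-u))^2$ plus a constant on this interval.

The nearest point of $A+k\mathbb Z$ on the same interval is $i-u$. Thus (9) holds on each interval with some constant, and the constants agree by continuity. □

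Fix integers $t\ge1$ and $W\ge100t^2$. By the standard Chebyshev-type bound, $(W,2W)$ contains at least $W/(3\ln2W)\ge t$ primes. Choose $p_1<\dots<p_t$ among them, and define

$$Q=\prod_{i=1}^tp_i,\qquad k_i=(10t+2i-1)p_i\quad(1\le i\le t),\qquad R=\prod_{i=1}^tk_i\le(12t)^tQ.\tag{10}$$

We apply Lemma 4.1 at $t$ scales. The resulting minima will meet every residue class modulo $Q$, while no slope exceeds $R$. The lower bound is tight because $R$ is only slightly larger than $Q$ when $W$ is a large power of $t$.

**Lemma 4.2** *Let $k_0\le10tW$ be an odd positive integer, and let $M$ be a positive integer. One can construct $k_t-k_0+M$ free activities, with integer slopes in $[1,R]$ and integer offsets in $[0,R]$, that have the following property. Let $G(\mu)$ be $k_0\mu^2$ plus their contributions (8). For every $Q$-periodic, $\Lambda$-Lipschitz function $\Theta:\mathbb R\to\mathbb R$,*

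$$G(0)+\min_{j\in\mathbb Z}\Theta(j)-\frac{\Lambda^2}{4M}\ \le\ \min_{\mu\in\mathbb R}\big(G(\mu)+\Theta(\mu)\big)\ \le\ G(0)+\min_{j\in\mathbb Z}\Theta(j).\tag{11}$$

**Proof.** All $k_i$ are odd, and $k_i-k_{i-1}\ge p_i$. Put $s_i=k_{i+1}\cdots k_t$, so that $s_0=R$ and $s_t=1$.

For $i=1,\dots,t$, apply Lemma 4.1 with $(k',k)=(k_{i-1},k_i)$, and call its set $A_i$. Introduce $k_i-k_{i-1}$ free activities with slope $s_{i-1}=k_is_i$ and offsets $s_ib_r$. Let $G_i$ be $k_0\mu^2$ plus the contributions of the first $i$ stages, and let

$$J_i=s_1A_1+\dots+s_iA_i,\qquad J_0=\{0\}.$$

We claim that there are constants $C_i$ such that

$$G_i(\mu)\ge C_i+k_i\,\mathrm{dist}(\mu,s_i\mathbb Z)^2,\quad\text{with equality if }\mathrm{dist}(\mu,J_i)\le s_i/2.\tag{12}$$

For $i=0$ take $C_0=0$. For $i\ge1$, the induction hypothesis and (9), scaled by $s_i$, give

$$G_i(\mu)\ge C_i+k_i\,\mathrm{dist}(\mu,s_iA_i+s_{i-1}\mathbb Z)^2\ge C_i+k_i\,\mathrm{dist}(\mu,s_i\mathbb Z)^2.$$

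Suppose $\mathrm{dist}(\mu,J_i)\le s_i/2$. Then $\mathrm{dist}(\mu,J_{i-1})\le(k_i-k_{i-1}+1)s_i/2\le s_{i-1}/2$, so the first inequality is an equality. The second is also an equality, because $J_i\subseteq s_iA_i+s_{i-1}\mathbb Z\subseteq s_i\mathbb Z$. This proves (12).

Next we show that $J_t$ meets every residue class modulo $Q$. The prime $p_i$ divides $s_l$ for $l<i$. It does not divide $s_i$, since $p_i>12t$. Moreover, $A_i$ contains $p_i$ consecutive integers. We can therefore choose $d_t\in A_t,\ d_{t-1}\in A_{t-1},\dots,d_1\in A_1$ in this order, using $d_i$ to prescribe $\sum_ls_ld_l$ modulo $p_i$. Later choices do not change that residue.

Finally add $M$ free activities with slope 1 and offset 0. Since $0\in J_t$, (12) gives

$$G(\mu)\ge G(0)+M\,\mathrm{dist}(\mu,\mathbb Z)^2,\qquad G(j)=G(0)\quad(j\in J_t).$$

Some $j\in J_t$ minimizes $\Theta$ over $\mathbb Z$, which proves the upper bound in (11). The lower bound follows from $M\xi^2-\Lambda\xi\ge-\Lambda^2/(4M)$ with $\xi=\mathrm{dist}(\mu,\mathbb Z)$. □

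## 5 The Lower Bound for Integer Bases

We now make different residues modulo $Q$ prefer different bases of a matroid. Each element of the matroid is represented by a pair of activities that share $y\in\{0,1\}$ units. The cost of this unit has a periodic part, which detects a residue, and a linear drift in $\mu$. We make the drift exactly the same for all primes, so that it does not affect the choice of a base.

**Lemma 5.1** *Let $p\ge7$ be odd. There are numbers $\ell_p\in(0,1)$ and $g_p>1/p$ with the following property. For each $r\in\{0,\dots,p-1\}$, there are slopes $a,\bar a\in[3/4,p]$ and offsets $b,\bar b=O(p)$ such that, for $y\in\{0,1\}$,*

$$\min_{z\in\mathbb Z}\big[(az+b-\mu)^2+(\bar a(y-z)+\bar b-\mu)^2\big]=\psi_{p,r}(y,\mu)-2\mu y+q_{p,r}(\mu).\tag{13}$$

*Here $q_{p,r}$ is a quadratic polynomial with leading coefficient $2-\ell_p$ and linear coefficient $O(p)$. The function $\psi_{p,r}(y,\cdot)$ is $p$-periodic and $p$-Lipschitz. At an integer $j$,*

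$$\psi_{p,r}(y,j)=\ell_p\Big(\omega-\frac{p-1}2\Big)^2+g_p\,y\,\omega,\qquad\omega=(j-r)\bmod p\in\{0,\dots,p-1\}.\tag{14}$$

**Proof.** Choose $a\in(p-2,p-1)$ and $\bar a\in(3/4,1)$ with

$$a(p-a)=p,\qquad\bar a(p+\bar a)=p.$$

Both exist by the intermediate value theorem. Put $\ell_p=(a-\bar a)/p$ and $g_p=2\bar a^2/p$. These lie in the stated ranges and satisfy

$$a^2+\bar a^2=p^2\ell_p,\qquad g_p-2=-2\bar a.$$

With $\bar r=r+(p-1)/2$, define $\bar b$, $b$ and $q_{p,r}$ by

$$\bar b=-\bar a\Big(\frac12+\frac rp\Big),\qquad ab-\bar a\bar b=(a-\bar a)\bar r,$$

$$q_{p,r}(\mu)=(b-\mu)^2+(\bar b-\mu)^2-\ell_p(\mu-\bar r)^2.$$

Using $y^2=y$, the bracket in (13) expands to

$$p^2\ell_pz^2-2p\ell_p(\mu-\bar r)z+y\big(\bar a^2+2\bar a\bar b-2\bar a\mu-2\bar a^2z\big)+(b-\mu)^2+(\bar b-\mu)^2.$$

In terms of $\omega=\mu-r-pz$, this equals

$$\ell_p\Big(\omega-\frac{p-1}2\Big)^2+g_p\,y\,\omega-2\mu y+q_{p,r}(\mu).$$

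Let $\psi_{p,r}(y,\mu)$ be the minimum of the first two terms over $\omega\in\mu-r+p\mathbb Z$. These terms form a parabola with vertex

$$\omega_y=\frac{p-1}2-\frac{y\bar a^2}{a-\bar a},\qquad\text{where }0<\frac{\bar a^2}{a-\bar a}<\frac14.$$

Hence $\psi_{p,r}(y,\mu)$ is $\ell_p\,\mathrm{dist}(\mu,r+\omega_y+p\mathbb Z)^2$ plus a number independent of $\mu$. This gives the periodicity and the Lipschitz bound. Every integer within $p/2$ of $\omega_y$ belongs to $\{0,\dots,p-1\}$, which proves (14). □

With the primes of (10), define

$$I=\{(i,r,c)\mid1\le i\le t,\ 0\le r<p_i,\ c\in\{1,2\}\},$$

$$X_j=\{(i,r,c)\in I\mid r\equiv j\pmod{p_i}\}\qquad(j\in\mathbb Z).$$

The set $X_j$ has $2t$ elements and depends only on $j\bmod Q$. Because of the two copies $c$, distinct residues give sets whose symmetric difference has size at least 4. By Lemma 2.2, there is a matroid $\mathcal M_*$ whose bases are the $2t$-subsets other than $X_0,\dots,X_{Q-1}$. For $0\le j<Q$, there is likewise a matroid $\mathcal M_j$ with the one additional base $X_j$.

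The ground set $E$ is the disjoint union of the following *parts*.

1. For each $(i,r,c)\in I$, a *test pair* with the profits of Lemma 5.1 for $p_i$ and $r$.
2. Three *adjusting pairs*. Each has offsets zero and slopes $a,\bar a=(\sqrt{2\ell-\ell^2}\pm\ell)/2$, where $\ell\in[1/6,5/6]$ is chosen below.
3. One activity $e_*$ with profit $z+2t+b_*$, where $b_*$ is chosen below.
4. One part consisting of $o$ and the free activities of Lemma 4.2, with $M=W^7$ and with $k_0$ chosen below.

Let $\mathcal D$ be the family of unions of parts. For $X\in\mathcal D$, let $I(X)\subseteq I$ index the test pairs in $X$. For $\nu\in\{*,0,\dots,Q-1\}$, define

$$f_\nu(X)=\mathrm{rank}_{\mathcal M_\nu}(I(X))-2t\,|X\cap\{e_*\}|.\tag{15}$$

This function is submodular, and $f_\nu(\emptyset)=f_\nu(E)=0$. Let $S_\nu$ be its set of integer bases.

If $Z$ is a part other than a test pair, then $f_\nu(E\setminus Z)=-f_\nu(Z)$, which forces $x(Z)=f_\nu(Z)$. Consequently, an integer vector $x$ belongs to $S_\nu$ exactly when

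- $x(e_*)=-2t$,
- each part of type 2 or 4 has total zero, and
- the totals of the test pairs form the incidence vector of a base of $\mathcal M_\nu$.

We say that $x$ *uses* this base.

**Lemma 5.2** *Put $\gamma=1/(4W)$. The numbers $\ell,b_*,k_0$ can be chosen independently of $j$ so that the following holds for $0\le j<Q$. The instance on $S_j$ is a degenerate instance of size $U=O(W^7R)$, and every solution whose variance is less than its optimal value plus $\gamma$ uses $X_j$.*

**Proof.** The slopes of an adjusting pair exceed $1/14$ and satisfy $a^2+\bar a^2=a-\bar a=\ell$. Its contribution to $F(\mu)$ is therefore

$$\min_{z\in\mathbb Z}\big[(az-\mu)^2+(-\bar az-\mu)^2\big]=\ell\,\mathrm{dist}(\mu,\mathbb Z)^2+(2-\ell)\mu^2.$$

Every base has $2t$ elements, so the drift terms in (13) sum to $-4t\mu$. Thus the function $F$ of $S_\nu$ is the sum of the contributions of the free activities, the polynomial

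$$\mu^2+(b_*-\mu)^2+3(2-\ell)\mu^2-4t\mu+\sum_{(i,r,c)\in I}q_{p_i,r}(\mu),\tag{16}$$

and the function

$$\Theta_\nu(\mu)=3\ell\,\mathrm{dist}(\mu,\mathbb Z)^2+\min_y\sum_{(i,r,c)\in I}\psi_{p_i,r}(y_{i,r,c},\mu),$$

where $y$ ranges over the incidence vectors of bases of $\mathcal M_\nu$.

As $\ell$ ranges over $[1/6,5/6]$, the leading coefficient of (16) ranges over a closed interval of length 2. Choose $\ell$ so that this coefficient is an odd integer $k_0$. Since $|I|\le4tW$, we have $0<k_0\le8tW+8\le10tW$. Choose $b_*=O(tW^2)$ so that the linear coefficient of (16) vanishes. Then

$$F=G+\Theta_\nu+C',$$

where $G$ is the function of Lemma 4.2 and the constant $C'$ is independent of $\nu$.

The function $\Theta_\nu$ is $Q$-periodic, with Lipschitz constant at most $8tW^2+3\le W^3$. Consider an integer $j$. As $r$ runs through all residues, so does $\omega$ in (14). Hence the first terms of (14) sum over $I$ to a constant $C''$, independent of $j$ and $y$. The second terms sum to zero if $y$ is the incidence vector of $X_j$. Any other $2t$-set has an element outside $X_j$, and then they sum to at least $1/(2W)=2\gamma$. Consequently,

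$$\min_{\mathbb Z}\Theta_j=C'',\qquad\min_{\mathbb Z}\Theta_*\ge C''+2\gamma.$$

Apply (11) with $\Lambda=W^3$, so that $\Lambda^2/(4M)=\gamma$, and put $C=G(0)+C'+C''$. By (4), the optimal value on $S_j$ is at most $C$, whereas every $x\in S_*$ has variance at least $C+\gamma$. A solution in $S_j$ that does not use $X_j$ belongs to $S_*$. This proves the assertion about solutions.

Finally, $W^7\le n\le2W^7$. All slopes other than $a_o$ lie in $[1/14,R]$, and all offsets are $O(R+W^3)$. Taking $z=0$ in every pair shows that $F(0)\le nR^2/4+O(W^6)$. Hence a sufficiently large constant multiple of $W^7R$ is a valid size. □

**Theorem 5.1** *There is an absolute constant $K$ with the following property. Let $\beta\in[1/2,1]$, $t\ge1$ and $W\ge100t^2$, and let $Q\in[W^t,(2W)^t]$ be as in (10). Consider problem $P$ with profits $\alpha_ez^\beta$ and $S=IB_0$. For $\beta=1$, we may take $S=IB$ instead. Suppose that*

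$$\epsilon^{-1/2}\ge KW^8(12t)^tQ.\tag{17}$$

*Then every algorithm that finds an $\epsilon$-approximate solution with probability at least $1/2$ makes, in the worst case, at least $Q/2-1$ calls to (O). This holds on instances with $W^7\le n\le2W^7$ whose coefficients $\alpha_e$ and rank values are rationals of $O(t\log W)$ bits.*

**Proof.** Apply Lemma 3.1 to the instances of Lemma 5.2. For a suitable $K$, (17) implies $\epsilon\le\gamma/(20U^2)$. We obtain $Q$ instances with the same $E$, $\mathcal D$ and profits. Their rank functions are $\tilde f_j(X)=f_j(X)+N(X)$, and we give the algorithm a common bound on them. Every $\epsilon$-approximate solution of instance $j$ has the form $x+N$, where $x$ uses $X_j$.

Put $\tilde f_*(X)=f_*(X)+N(X)$. By Lemma 2.2, $\tilde f_j\ge\tilde f_*$, with equality unless $I(X)=X_j$. Suppose that the oracle for $\tilde f_*$ answers a call with a set $X$ such that $I(X)\ne X_j$. Passing to $\tilde f_j$ leaves the value at $X$ unchanged and lowers no other value. So the oracle for $\tilde f_j$ gives the same answer.

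Consider an algorithm that makes at most $q$ calls on these instances. Fix its random choices and run it with the oracle for $\tilde f_*$, stopping it if it attempts more than $q$ calls. Mark $j$ if some answer has $I(X)=X_j$, or if the output minus $N$ uses $X_j$. At most $q+1$ indices are marked.

On an unmarked instance the algorithm has the same run, and it fails. Its success probability, averaged over the $Q$ instances, is therefore at most $(q+1)/Q$. Hence $q\ge Q/2-1$. □

**Corollary 5.1** *Fix $\beta\in[1/2,1]$ and $\delta>0$. For all sufficiently small $\epsilon$, the problem of Theorem 5.1 requires at least $\epsilon^{-1/2+\delta}$ calls to (O), on instances with $n=(\log(1/\epsilon))^{O(1)}$ and numbers of $O(\log(1/\epsilon))$ bits. In particular, neither case (b) nor case (c) with integer bases has a scheme that makes $\mathrm{poly}\cdot\epsilon^{-\theta}$ calls with $\theta<1/2$.*

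**Proof.** Choose an integer $c\ge2$ with $c/(c+1)>1-2\delta$, and put $W=100t^c$. The right side of (17) is at most $L_t=KW^8(24tW)^t$, and

$$\log L_t=(c+1+o(1))\,t\log t.$$

Take the largest $t$ with $L_t\le\epsilon^{-1/2}$. Then $\log\epsilon^{-1/2}=(c+1+o(1))\,t\log t$, while $\log Q\ge c\,t\log t$. Theorem 5.1 gives the first assertion. On these instances every factor "poly" is $\epsilon^{-o(1)}$, which gives the second. □

Taking $W=100t^2$ instead gives $n=O(t^{14})$ and $Q\ge100^t$. Thus an exact solution requires $2^{n^{\Omega(1)}}$ calls, although each $P(\lambda)$ requires only polynomially many.

## 6 Special Cases with Real Variables

In this section the variables are real, in case (a), (b) or (c). We assume $d^\circ>0$, since otherwise a solution attaining $d^\circ$ is optimal. In case (c) we consider only $\mu>0$.

The function $V(\cdot,\mu)$ is strictly convex. In case (c) this holds because $z^{2\beta_e}$ is convex and $z^{\beta_e}$ is strictly concave. Let $x_\mu$ be its unique minimizer over $S$.

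**Lemma 6.1** *In case (c) with real bases, $h_e(x_\mu(e))/\mu$ is nonincreasing in $\mu>0$ for every $e$.*

**Proof.** Let $\tau>1$, and put $x=x_\mu$ and $x'=x_{\tau\mu}$. Denote their profit vectors by $y$ and $y'$. Suppose that $y'_e>\tau y_e$ for some $e$. Then $x'(e)>x(e)$. Take $g$ from Lemma 2.3.

Each term of $V$ has derivative $-\infty$ at allocation zero. Thus $x(e)>0$ and $x'(g)>0$, since otherwise one of the two exchanges would improve a minimizer.

For an activity $i$, put $c_i=1/\beta_i-1\in(0,1]$ and $A_i=\beta_i\alpha_i^{1/\beta_i}$. At a point where $h_i(z)=u>0$, half the derivative of $(h_i(z)-\mu)^2$ with respect to $z$ is

$$D_i(u,\mu)=A_i\,u^{-c_i}(u-\mu).$$

This function is strictly increasing in $u$. It also satisfies

$$D_i(u,\tau\mu)<\min\{D_i(u,\mu),\ \tau D_i(u,\mu)\}\le\tau^{1-c_i}D_i(u,\mu)=D_i(\tau u,\tau\mu),\tag{18}$$

where the middle inequality holds because $1\le\tau^{1-c_i}\le\tau$.

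Optimality of $x$ and $x'$ under the two exchanges gives

$$D_g(y_g,\mu)\le D_e(y_e,\mu),\qquad D_e(y'_e,\tau\mu)\le D_g(y'_g,\tau\mu).\tag{19}$$

Using $y'_g<y_g$, (18) and the first inequality of (19), we obtain

$$\begin{aligned}D_g(y'_g,\tau\mu)&<\min\{D_g(y_g,\mu),\ \tau D_g(y_g,\mu)\}\\&\le\min\{D_e(y_e,\mu),\ \tau D_e(y_e,\mu)\}\\&\le D_e(\tau y_e,\tau\mu)<D_e(y'_e,\tau\mu).\end{aligned}$$

This contradicts the second inequality of (19). □

**Lemma 6.2** *Let $x^*$ be optimal for $P$, and put $\mu^*=\bar h(x^*)$. If $\bar h(x_\mu)>\mu$, then $\mu^*>\mu$. If $\bar h(x_\mu)<\mu$, then $\mu^*<\mu$. If $\bar h(x_\mu)=\mu$, then $x_\mu$ is optimal for $P$.*

**Proof.** In case (c), $d^\circ>0$ implies $f(E)>0$ and $\mu^*>0$. By Lemma 6.1, $\bar h(x_\mu)/\mu$ is nonincreasing. If it took the same value at $\mu$ and at $\tau\mu>\mu$, every profit would be multiplied by $\tau$. This would increase the fixed total $x(E)$. The ratio is therefore strictly decreasing. By (4), $x^*=x_{\mu^*}$, so the ratio equals 1 at $\mu^*$. All three assertions follow.

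In cases (a) and (b), $V$ is jointly convex, so $F$ is convex. If $\bar h(x_\mu)\ne\mu$, then (4) gives $F(\bar h(x_\mu))<F(\mu)$. Every minimizer of $F$, including $\mu^*$, therefore lies on the same side of $\mu$ as $\bar h(x_\mu)$. If $\bar h(x_\mu)=\mu$, then $(x_\mu,\mu)$ satisfies the first-order optimality condition for $V$ on $S\times\mathbb R$, and so it is a global minimizer. □

**Procedure BISECT**

**Input:** An instance of case (a), (b) or (c) with real variables, and $\epsilon$.

**Output:** An $\epsilon$-approximate solution.

**Step 1:** Compute $v$ and $d^\circ$ of Lemma 2.1, as in [11]. If $d^\circ=0$, output a solution attaining it and halt.

**Step 2:** Start with the interval $[v-\sqrt n\,d^\circ,\ v+\sqrt n\,d^\circ]$. In case (c), intersect it with $[0,\infty)$.

**Step 3:** Repeat the following $\lceil\log_2(n\sqrt{8/\epsilon})\rceil$ times. Solve $P(2\mu)$ at the midpoint $\mu$ of the interval. If $\bar h(x_\mu)=\mu$, output $x_\mu$ and halt. Otherwise keep the right half if $\bar h(x_\mu)>\mu$, and the left half if $\bar h(x_\mu)<\mu$.

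**Step 4:** Output the last solution computed.

**Theorem 6.1** *In cases (a), (b) and (c) with real variables, BISECT finds an $\epsilon$-approximate solution. After Step 1, it solves at most $\lceil\log_2(n\sqrt{8/\epsilon})\rceil$ problems $P(\lambda)$.*

**Proof.** By Lemmas 2.1 and 6.2, the interval always contains $\mu^*$, and any early output is optimal. The initial length is at most $2\sqrt n\,d^\circ$. Hence the last midpoint satisfies $|\mu-\mu^*|\le d^\circ\sqrt{\epsilon/(2n)}$. By (4) and Lemma 2.1,

$$\mathrm{var}(x_\mu)\le F(\mu)\le V(x^*,\mu)\le\mathrm{OPT}+\epsilon(d^\circ)^2/2\le(1+\epsilon)\mathrm{OPT}.\qquad\square$$

## 7 A Reduction for a Simple Case

We return to integer variables, with the feasible set

$$S=\{x\in\mathbb Z^E\mid x\ge0,\ x(E)=c\}.\tag{20}$$

There is now no rank function in which to hide a base. Instead, we use free activities to represent arbitrary periodic functions on the integers.

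**Lemma 7.1** *Let $\varphi:\mathbb Z\to\{0,1\}$ have period $q$. There are $q$ free activities, with slope $q$ and rational offsets in $[0,2q]$, whose total contribution at an integer $j$ is $\varphi(j)$ plus a constant.*

**Proof.** For $0\le r<q$, put

$$w_r=\frac{\varphi(r+1)-\varphi(r)}{2q},\qquad b_r=r+\frac{q+1}2+w_r,\qquad v_r(j)=\big((j-r-1)\bmod q\big)-\frac{q-1}2.$$

The number $v_r(j)-w_r$ is congruent to $j-b_r$ modulo $q$ and has absolute value at most $q/2$. The activities with offsets $b_r$ therefore contribute

$$\sum_r(v_r(j)-w_r)^2=\text{constant}-2\sum_rw_rv_r(j).$$

The difference $v_r(j+1)-v_r(j)$ is $1-q$ if $r\equiv j\pmod q$, and 1 otherwise. Since $\sum_rw_r=0$, the contribution increases from $j$ to $j+1$ by $2qw_{j\bmod q}=\varphi(j+1)-\varphi(j)$. □

**Theorem 7.1** *Fix a rational $\beta\in[1/2,1]$ and $0<\delta<1/2$. Suppose that problem $P$ on (20), with profits $\alpha_ez^\beta$ and positive rational $\alpha_e$, has a scheme using $\mathrm{poly}\cdot\epsilon^{-1/2+\delta}$ bit operations. Then, for every fixed $k$, the optimal value of MAX-$k$-SAT on $m$ variables can be computed in time $O(2^{(1-\delta)m})$.*

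**Proof.** The input is a set of $m^{O(1)}$ clauses, and we may assume that $m$ is large. Choose an integer $C\ge3$ with $(1+1/C)(1-2\delta)<1-\delta$. Put

$$g=\lceil C\log_2m\rceil,\qquad W=2^g,\qquad t=\lceil m/g\rceil.$$

Then $W\ge100t^2$ and $24t\le m$. By (10),

$$R\le(24tW)^t\le m^{O(1)}\,2^{(1+1/C)m}.$$

Divide the variables into $t$ blocks of at most $g$ variables. An integer $j$ represents the assignment in which block $i$ is read from the lowest bits of $j\bmod p_i$. By the Chinese remainder theorem, every assignment is represented. Let $u(j)$ count the clauses that $j$ violates, and put $u^*=\min_ju(j)$.

The indicator that a given clause is violated has a period $q\le(2W)^k=m^{O(1)}$ that divides $Q$. Apply Lemma 7.1 to every clause, and let $\Theta$ be the total contribution. This function is $Q$-periodic and $\Lambda$-Lipschitz, where $\Lambda=m^{O(1)}$ is the sum of the squared periods. On the integers, $\Theta(j)=\Theta(0)-u(0)+u(j)$.

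Add $o$ and the activities of Lemma 4.2 with $k_0=1$ and $M=\Lambda^2$. With the single constraint $x(E)=0$, this is a degenerate instance with $n=m^{O(1)}$ and size $U=2nR$. It is constructed in polynomial time, as is the number $C_0=G(0)+\Theta(0)-u(0)$. By (4) and (11),

$$C_0+u^*-\tfrac14\le\mathrm{OPT}\le C_0+u^*.$$

Lemma 3.1 with $\gamma=1/2$ gives an instance of the form (20) with $c=N(E)$. Run the assumed scheme on it with $\epsilon=1/(40U^2)$. Its output $x+N$ satisfies

$$u^*-\tfrac14\le\mathrm{var}(x)-C_0<u^*+\tfrac12,$$

where the variance is evaluated in the degenerate instance, whose data are rational. Rounding gives $u^*$. The total time is $m^{O(1)}R^{1-2\delta}=O(2^{(1-\delta)m})$. □
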